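\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{leftmargin=2em,itemsep=0.25em,topsep=0.35em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algorithm}
\newenvironment{pseudocode}[1]{%
  \par\medskip\noindent\begin{minipage}{\linewidth}\small
  \refstepcounter{algorithm}\hrule\smallskip
  \textbf{Algorithm \thealgorithm.\ #1}\par\smallskip
}{\smallskip\hrule\end{minipage}\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}

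\title{\bfseries Quantum Unconstrained Submodular Maximization:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet*{Jiang2026} proved that a quantum algorithm can maximize a
nonnegative submodular function on \(n\) elements to within
\(1/2-\eps\) in expectation, using
\(O(\eps^{-4}\log(2n/\eps)\log(2/\eps))\) value queries. We give a
short, self-contained proof of this theorem in the same oracle model.
The proof also lowers the query bound to \(O(\eps^{-3}\log(2n))\).

The algorithm never reconstructs a gradient. It applies phase queries at
exponentially distributed frequencies. For this distribution, the
relative bias of one single-qubit measurement is proportional to the
probability that another one clicks. Each element therefore fixes its
scale once, just before its first click. Individual measurement outcomes
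then serve as the steps of a clipped random walk on \([1/4,3/4]^n\),
which we analyze with an inequality of \citet*{EneNguyen2027}.
\end{abstract}

\section{Introduction}
A set function is submodular if the gain from adding an element can only
shrink as the set grows. Cuts in graphs and directed graphs are standard
examples. They are not monotone, so finding a valuable set is difficult
even when every set is allowed. In \emph{unconstrained submodular
maximization}, we have value queries to a submodular function
\(f:2^N\to\R_{\ge0}\) with \(|N|=n\), and we seek a set whose value is a
large fraction of
\[
 \OPT=\max_{S\subseteq N}f(S).
\]

\paragraph{Classical approximation and query complexity.}
\citet*{FMV2011} showed that a uniformly random set has expected value
at least \(\OPT/4\), and that any fixed ratio above \(1/2\) costs
exponentially many queries. The double greedy algorithm of
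\citet*{BFNS2015} reaches \(1/2\) with \(O(n)\) queries. Its parallel
versions reach \(1/2-\eps\) in a number of rounds independent of \(n\)
\citep*{CFK2019,ENV2018}. The total number of classical queries cannot
be reduced much further: every fixed ratio above \(1/4\) needs
\(\Omega(n/\log n)\) of them \citep*{LFKK2022}.

\paragraph{Quantum value queries.}
\citet*{Jiang2026} discovered that \(O_\eps(\log n)\) quantum queries
suffice for ratio \(1/2-\eps\). Their proof has three parts. The first
analyzes a discretized parallel double greedy process with inexact
gradients. The second estimates each gradient by cutting the marginals
into triangular layers, expanding the layers in Fourier series, and then
thresholding and screening the estimate of each layer. The third
restricts the function to a random interval of sets to control the total
error. We show that a simpler algorithm avoids all three constructions.

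\subsection{Our result}
We use the exact digital value oracle of \citet{Jiang2026}, recalled in
Section~\ref{sec:model}. Only queries are counted.

\begin{theorem}\label{thm:main}
For every \(0<\eps<1/2\) there is a quantum algorithm which, given any
submodular \(f:2^N\to\R_{\ge0}\), makes
\[
 O\bigl(\eps^{-3}\log(2n)\bigr)
\]
value queries on every execution path and outputs a set \(S\) with
\(\E f(S)\ge(1/2-\eps)\OPT\).
\end{theorem}

This implies Theorem~1.1 of \citet{Jiang2026}, which gives the same
guarantee for \(\eps<1/10\) with
\(O(\eps^{-4}\log(2n/\eps)\log(2/\eps))\) queries. Their separate
results on cardinality constraints and lower bounds are not treated
here. Every lemma we use is proved below. The argument needs no Fourier
series, concentration inequality, Lov\'asz extension, or bound on a
discretization error.

\subsection{Related work}
\paragraph{Quantum gradient estimation.}
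The methods of \citet*{Jordan2005} and \citet*{GAW2019} estimate
gradients of smooth functions. For set functions, we take four
ingredients from \citet{Jiang2026}: the product phase state and its
single-qubit statistics (their Lemma~4.1), a detector, run at dyadic
scales, that is silent on a zero marginal (their Lemma~4.6), the rough
estimate of \(\OPT\) (their Lemma~5.1), and the idea of paying for
estimation errors with two endpoint values. Randomizing an evolution
time is a familiar quantum technique; see, for example,
\citet*{BKS2009}. What we add is the use of exponential frequencies to
tie the bias to the detector, the first-click calibration, and the
direct use of measurement outcomes as optimization steps.

\paragraph{Submodular maximization and regret.}
\citet*{RW2018} and \citet*{HLS2020} connected double greedy with online
learning. Lemma~\ref{lem:line} below is the \emph{three-line inequality}
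of \citet*[Lemma~3.1]{EneNguyen2027} with its quadratic term omitted.
They report that Quinn and Aggarwal found it independently. Ene and
Nguyen use it to reduce the problem to regret minimization on
\([1/4,3/4]^n\), and obtain a classical algorithm with a constant
expected number of rounds. We follow this reduction. Their optimistic
learner and Lipschitz estimates are not needed here, since the basic
projected update of \citet*{Zinkevich2003} is enough.

\paragraph{Marginals under product distributions.}
The first part of Lemma~\ref{lem:size} rests on the self-bounding
property of submodular functions \citep*{Vondrak2010}. The second part
compares a random set with the union of two sparser independent sets.
\citet*[Lemma~6.2]{EneNguyen2027} bound second moments of marginals in
this way. Earlier, \citet*{FV2015} controlled marginals with the related
boosting lemma of \citet*{GV2006}.

\subsection{Technique overview}
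Applying the phase \(e^{\ii\lambda f(S)}\) to a product state rotates
qubit \(i\) by the angle \(\lambda g\), where \(g\) is the marginal gain
of \(i\) on a random set. One measurement of this qubit returns a sign
whose mean is proportional to \(\sin\lambda g\). Another \emph{clicks}
with probability proportional to \(1-\cos\lambda g\). The sign is useful
only when \(\lambda\) suits the size of \(g\). A large \(\lambda\)
distorts the signal, and a small one buries it in noise. The difficulty
is that the right value is unknown and differs between elements.

If \(\lambda\) is exponential with mean \(1/\tau\), then
\begin{equation}\label{eq:kernel}
 \E[1-\cos\lambda g]=\psi_\tau(g),\qquad
 \tau\,\E\sin\lambda g=g-g\,\psi_\tau(g),\qquad
 \text{where }\ \psi_\tau(g)=\frac{g^2}{\tau^2+g^2}.
\end{equation}
Thus one function gives both the click rate and the relative bias of the
sign. We halve \(\tau\) repeatedly, and each element keeps the last
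scale before its first click. Its bias is small in expectation, because
a large bias would probably have caused a click. Since \(\psi_\tau\)
increases with \(|g|\), submodularity lets us calibrate at two extreme
product distributions and use the result at all points well between
them.

The optimization step needs only these weak signals. The three-line
inequality bounds the deficit from \(\OPT/2\) by a sum of
one-dimensional linear terms. A clipped random walk in each coordinate
makes its own term small on average. Correlations between coordinates
play no role, and no estimate has to be accurate with high probability.

\subsection{Paper structure}
Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:ascent} analyzes the random walk for an abstract
sampler, Section~\ref{sec:sampler} builds the quantum sampler, and
Section~\ref{sec:complete} proves Theorem~\ref{thm:main}.

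\section{Preliminaries and oracle model}\label{sec:prelim}
\subsection{Submodularity and product distributions}
Write \(a^+=\max\{a,0\}\) and \(a^-=\max\{-a,0\}\). Vectors are compared
coordinatewise, and \(\one\) is the all-ones vector. The marginal of
\(i\in N\) is
\[
 G_i(S)=f(S\cup\{i\})-f(S\setminus\{i\}).
\]
It does not depend on whether \(i\in S\), and \(|G_i|\le\OPT\).
Submodularity says that each \(G_i\) is nonincreasing under inclusion.

For \(x\in[0,1]^N\), let \(\mu_x\) be the law of a set that contains
each \(i\) independently with probability \(x_i\). For a set function
\(\varphi\), put \(\E_x\varphi=\E_{R\sim\mu_x}\varphi(R)\). For a scalar
\(s\), we abbreviate \(\E_{s\one}\) to \(\E_s\). Generating two random
sets from the same uniform thresholds shows that
\begin{equation}\label{eq:coupling}
 \E_x\varphi\ge\E_y\varphi
 \qquad\text{if \(x\le y\) and \(\varphi\) is nonincreasing.}
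\end{equation}
The multilinear extension \(F(x)=\E_xf\) satisfies
\(\partial_iF(x)=\E_xG_i\). By \eqref{eq:coupling}, its gradient is
nonincreasing, so \(F\) is concave along every nonnegative direction.
Let \(o\in\{0,1\}^N\) be the incidence vector of a fixed optimal set.

\begin{lemma}[See \citealp*{FMV2011}]\label{lem:noise}
For \(0\le s\le1\), we have
\(F\bigl((1-s)o+s(\one-o)\bigr)\ge(1-s)^2\OPT\).
\end{lemma}
\begin{proof}
The function \(\phi(a,b)=F(ao+b(\one-o))\) is nonnegative and concave in
each variable. Hence
\(\phi(1-s,s)\ge(1-s)\phi(1,s)\ge(1-s)^2\phi(1,0)\).
\end{proof}

\subsection{Oracle model}\label{sec:model}
The values of \(f\) are rationals with an exact encoding of known width.
A query applies
\(|S\rangle|z\rangle\mapsto|S\rangle|z\oplus\operatorname{enc}(f(S))\rangle\),
where \(|S\rangle\) has one qubit for each element. As in
\citet[Theorem~1.1]{Jiang2026}, all operations between queries are exact
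and free. For any real \(\lambda\), two queries therefore implement
\(|S\rangle\mapsto e^{\ii\lambda f(S)}|S\rangle\): one writes the value,
and the other erases it after the phase has been applied.

Our algorithm draws uniform and exponential real numbers. This is only a
convenience. All such seeds can be drawn in advance, and there are
finitely many objectives for a given \(n\) and encoding width. The
bounded random vector \((\E[f(S)\mid\text{seeds}])_f\) is thus
finite-dimensional, so its mean is a convex combination of finitely many
of its values. A finitely supported seed therefore gives exactly the
same guarantee.

\section{A stochastic ascent framework}\label{sec:ascent}
Fix \(0<\rho<1/8\). The quantum signal vanishes on the boundary of the
cube, so we work in \([3\rho,1-3\rho]^N\). For \(p\in[0,1]^N\), set
\[
 \iota(p)=3\rho\one+(1-6\rho)p,\qquad H(p)=F(\iota(p)),\qquad
 D=H(0)+H(\one).
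\]
The gradient \(\nabla H(p)=(1-6\rho)\nabla F(\iota(p))\) is
nonincreasing, and Lemma~\ref{lem:noise} gives
\(H(o)\ge(1-3\rho)^2\OPT\).

\subsection{The process and its intended effect}
A \emph{sampler} with scales \(\theta_i>0\) and biases \(b_i\ge0\) is a
procedure that takes any \(x\in[3\rho,1-3\rho]^N\) and, using fresh
randomness, returns a vector \(Z(x)\) with
\begin{equation}\label{eq:sampler}
 |Z_i(x)|\le\frac1{2\sqrt{x_i(1-x_i)}},\qquad
 \bigl|\theta_i\,\E Z_i(x)-\partial_iF(x)\bigr|\le b_i
 \qquad(i\in N).
\end{equation}
The scales and biases do not depend on \(x\).
Algorithm~\ref{alg:ascent} uses a sampler to move each \(p_i\) in the
direction of
\[
 h_i(p)=\int_0^1\Bigl[(1-p_i)\,\partial_iH(tp)
        +p_i\,\partial_iH\bigl(tp+(1-t)\one\bigr)\Bigr]\,dt .
\]
Here \(\clip(a)\) denotes the point of \([1/4,3/4]\) nearest to \(a\).

\begin{pseudocode}{Clipped stochastic ascent}\label{alg:ascent}
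\textbf{Input:} A sampler \(Z\) and an integer \(T\ge1\).
\begin{enumerate}
 \item Set \(p^1=\frac12\one\) and \(\eta=1/(12\sqrt T)\).
 \item For \(k=1,\ldots,T\):
 \begin{enumerate}[label=(\alph*)]
  \item Draw \(u\) uniformly from \((0,1]\), and put \(t=u^2\).
  \item Sample \(X=Z(\iota(tp^k))\) and
        \(Y=Z(\iota(tp^k+(1-t)\one))\).
  \item For every \(i\), set
        \(V_i^k=2u\,[(1-p_i^k)X_i+p_i^kY_i]\) and
        \(p_i^{k+1}=\clip(p_i^k+\eta V_i^k)\).
 \end{enumerate}
 \item Draw \(k\) uniformly from \(\{1,\ldots,T\}\), and return
       \(S\sim\mu_{\iota(p^k)}\).
\end{enumerate}
\end{pseudocode}

The substitution \(t=u^2\) keeps the steps bounded, although the samples
grow as \(t\) approaches zero.

\subsection{Analysis of the process}
We compare the iterates with the point
\(c=\frac14\one+\frac12o\), which lies in \([1/4,3/4]^N\).

\begin{lemma}[\citealp*{EneNguyen2027}]\label{lem:line}
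For every \(p\in[0,1]^N\),
\[
 H(p)\ge\tfrac12H(o)+\tfrac14D-\sum_ih_i(p)(c_i-p_i).
\]
\end{lemma}
\begin{proof}
Let
\[
 \Gamma(t)=H(tp)+2H\bigl(tp+(1-t)o\bigr)+H\bigl(tp+(1-t)\one\bigr),
\]
so that \(\Gamma(0)=D+2H(o)\) and \(\Gamma(1)=4H(p)\). Fix \(t\) and
\(i\). The three arguments are in increasing order, so the values of
\(\partial_iH\) at them satisfy \(\alpha\ge\gamma\ge\beta\). Coordinate
\(i\) contributes
\[
 p_i\alpha+2(p_i-o_i)\gamma+(p_i-1)\beta
\]
to \(\Gamma'(t)\), and these coefficients sum to \(4(p_i-c_i)\).

Let \(g=(1-p_i)\alpha+p_i\beta\) be the integrand of \(h_i(p)\), and let
\(\Delta=\alpha-\beta\). Then \(\alpha-g=p_i\Delta\) and
\(\beta-g=-(1-p_i)\Delta\). Since \(\gamma-g\) lies between these two
numbers, \((p_i-o_i)(\gamma-g)\ge-p_i(1-p_i)\Delta\) for both values of
\(o_i\). The contribution therefore exceeds \(4(p_i-c_i)g\) by at least
\[
 \bigl[p_i^2-2p_i(1-p_i)+(1-p_i)^2\bigr]\Delta=(2p_i-1)^2\Delta\ge0 .
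\]
Summing over \(i\) and integrating over \(t\) gives
\(4H(p)-D-2H(o)\ge4\sum_i(p_i-c_i)h_i(p)\).
\end{proof}

\begin{lemma}\label{lem:ascent}
For any sampler satisfying \eqref{eq:sampler}, the output of
Algorithm~\ref{alg:ascent} obeys
\[
 \E f(S)\ge\tfrac12(1-3\rho)^2\OPT+\tfrac14D
          -\sum_i\Bigl(b_i+\frac{\theta_i}{\sqrt T}\Bigr).
\]
\end{lemma}
\begin{proof}
Both \(z=tp_i^k\) and \(z=tp_i^k+1-t\) satisfy
\(z(1-z)\ge tp_i^k(1-p_i^k)\ge3u^2/16\). The map \(\iota\) moves each
coordinate towards \(1/2\), which can only increase this product. By
\eqref{eq:sampler}, it follows that \(|V_i^k|\le4/\sqrt3<3\). Clipping
does not increase the distance to \(c_i\), so
\[
 (p_i^{k+1}-c_i)^2\le(p_i^k-c_i)^2-2\eta V_i^k(c_i-p_i^k)+9\eta^2 .
\]
Sum over \(k\) and use \((p_i^1-c_i)^2=1/16\). On every run,
\begin{equation}\label{eq:regret}
 \frac1T\sum_{k=1}^TV_i^k(c_i-p_i^k)
 \le\frac1{32\eta T}+\frac{9\eta}2\le\frac1{\sqrt T}.
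\end{equation}
Because \(dt=2u\,du\), the second condition in \eqref{eq:sampler} shows
that \((1-6\rho)\theta_i\,\E[V_i^k\mid p^k]\) differs from \(h_i(p^k)\)
by at most \(b_i\). Also \(|c_i-p_i^k|\le1\). Taking expectations in
\eqref{eq:regret} thus gives
\[
 \frac1T\sum_{k=1}^T\E\bigl[h_i(p^k)(c_i-p_i^k)\bigr]
 \le b_i+\frac{\theta_i}{\sqrt T}.
\]
Finally, \(\E f(S)=\frac1T\sum_k\E H(p^k)\). Apply Lemma~\ref{lem:line}
to each \(p^k\).
\end{proof}

\section{A simultaneous quantum gradient sampler}\label{sec:sampler}
This section builds a sampler from a number \(B>0\), intended as an
upper bound on \(\OPT\), and an accuracy \(0<\delta<1\).

\subsection{Algorithm description}
\paragraph{One state and two measurements.}
A \emph{probe} at a point \(x\in(0,1)^N\) and a scale \(\tau>0\) draws
\(\lambda\ge0\) with density \(\tau e^{-\tau\lambda}\). It then uses two
queries to prepare
\begin{equation}\label{eq:state}
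 \sum_{S\subseteq N}\sqrt{\mu_x(S)}\,e^{\ii\lambda f(S)}|S\rangle .
\end{equation}
A \emph{sign probe} measures every qubit \(i\) in the basis
\((|0\rangle\pm\ii|1\rangle)/\sqrt2\), and reports
\(W_i=\pm1/(2\sqrt{x_i(1-x_i)})\) with the observed sign.
A \emph{click probe} instead measures every qubit \(i\) in the basis
\[
 \sqrt{1-x_i}\,|0\rangle+\sqrt{x_i}\,|1\rangle,\qquad
 \sqrt{x_i}\,|0\rangle-\sqrt{1-x_i}\,|1\rangle .
\]
Element \(i\) \emph{clicks} if the second outcome occurs.

\paragraph{Choosing one scale per element.}
Put
\[
 L=\lceil\log_2n\rceil,\qquad
 \tau_j=\frac{2^{-j}B}{\sqrt\delta}\quad(0\le j\le L),\qquad
 \kappa=2\rho(1-2\rho),\qquad
 m=\Bigl\lceil\frac1{\kappa\delta}\Bigr\rceil .
\]
Note that \(1/\delta\le m\kappa\le2/\delta\).

\begin{pseudocode}{First-click sampler}\label{alg:sampler}
\textbf{Calibration} (run once):
\begin{enumerate}
 \item For each \(j=1,\ldots,L\), run \(m\) independent click probes at
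       scale \(\tau_j\). Each probe chooses \(x=2\rho\one\) or
       \(x=(1-2\rho)\one\) by a fair coin.
 \item For each \(i\), let \(J_i\) be the largest
       \(j\in\{0,\ldots,L\}\) such that \(i\) did not click at any of
       \(\tau_1,\ldots,\tau_j\). Set \(\theta_i=\tau_{J_i}\).
\end{enumerate}
\textbf{Sampling} \(Z(x)\):
\begin{enumerate}
 \item Run one sign probe at \(x\) for each of the scales
       \(\tau_0,\ldots,\tau_L\).
 \item For each \(i\), let \(Z_i(x)\) be the value \(W_i\) reported at
       scale \(\theta_i\).
\end{enumerate}
\end{pseudocode}

Whatever the outcomes, calibration makes \(2mL\) queries and each sample
makes \(2(L+1)\).

\subsection{Analysis of the sampler}
Recall that \(\psi_\tau(g)=g^2/(\tau^2+g^2)\). This function is even,
increases with \(|g|\), and is at most \(g^2/\tau^2\).

\begin{lemma}\label{lem:probe}
The two probes at \(x\) and \(\tau\) satisfy
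\[
 \Prb[i\text{ clicks}]=2x_i(1-x_i)\,\E_x\psi_\tau(G_i),\qquad
 \tau\,\E W_i=\partial_iF(x)-\E_x\bigl[G_i\,\psi_\tau(G_i)\bigr].
\]
\end{lemma}
\begin{proof}
Fix \(\lambda\). The statistics of qubit \(i\) do not depend on how the
other qubits are measured, so suppose they are measured in the
computational basis. By \eqref{eq:state}, the result is distributed as
\(R\setminus\{i\}\) with \(R\sim\mu_x\). Up to a global phase, qubit
\(i\) is left in the state
\[
 \sqrt{1-x_i}\,|0\rangle+e^{\ii\lambda g}\sqrt{x_i}\,|1\rangle,
 \qquad g=G_i(R).
\]
In this state a click has probability
\(x_i(1-x_i)|1-e^{\ii\lambda g}|^2=2x_i(1-x_i)(1-\cos\lambda g)\).
The two signs have probabilities
\(\frac12\pm\sqrt{x_i(1-x_i)}\sin\lambda g\), so \(W_i\) has mean
\(\sin\lambda g\). The law of \(R\) does not depend on \(\lambda\), and
\[
 \int_0^\infty\tau e^{-\tau\lambda}e^{\ii\lambda g}\,d\lambda
 =\frac{\tau}{\tau-\ii g}=\frac{\tau^2+\ii\tau g}{\tau^2+g^2}.
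\]
Real and imaginary parts give \eqref{eq:kernel}. Now average over \(R\).
\end{proof}

Positive marginals are largest on small sets, and negative marginals are
largest in magnitude on large sets. We therefore measure the size of
element \(i\) by
\[
 w_i=\E_\rho G_i^++\E_{1-\rho}G_i^- .
\]
These numbers are used only in the analysis.

\begin{lemma}\label{lem:size}
We have \(\rho\sum_iw_i\le D\). Moreover, if \(s\ge0\),
\(x\in[s+\rho,1-s-\rho]^N\), and \(v:\R_{\ge0}\to\R_{\ge0}\) is
nondecreasing, then
\begin{equation}\label{eq:decouple}
 \E_x\bigl[|G_i|\,v(|G_i|)\bigr]
 \le w_i\bigl(\E_s\,v(G_i^+)+\E_{1-s}\,v(G_i^-)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The function \(S\mapsto f(N\setminus S)\) is nonnegative and submodular,
with marginals \(-G_i(N\setminus S)\). Each bound below for \(G_i^+\)
thus has a mirror image for \(G_i^-\).

From a set \(S\), delete the elements with \(G_i(S)>0\) one at a time.
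By submodularity, deleting \(i\) lowers the value by at least
\(G_i(S)\). The final value is nonnegative, so
\(\sum_{i\in S}G_i^+(S)\le f(S)\). Under a product distribution,
\(G_i(S)\) is independent of the event \(i\in S\). Hence
\(\rho\sum_i\E_\rho G_i^+\le F(\rho\one)\). Adding the mirror image gives
\[
 \rho\sum_iw_i\le F(\rho\one)+F((1-\rho)\one)
 \le F(3\rho\one)+F((1-3\rho)\one)=D .
\]
The second step holds because \(a\mapsto F(a\one)+F((1-a)\one)\) is
concave and symmetric about \(1/2\), and so is nondecreasing on
\([0,1/2]\).

Next draw \(R\sim\mu_{\rho\one}\) and \(R'\sim\mu_{s\one}\)
independently. Their union has a product law with inclusion
probabilities at most \(s+\rho\). Both \(G_i^+\) and \(v(G_i^+)\) are
nonnegative and nonincreasing, so \eqref{eq:coupling} gives
\begin{align*}
 \E_x\bigl[G_i^+v(G_i^+)\bigr]
 &\le\E\bigl[G_i^+(R\cup R')\,v(G_i^+(R\cup R'))\bigr]\\
 &\le\E\bigl[G_i^+(R)\,v(G_i^+(R'))\bigr]
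 \le w_i\,\E_s\,v(G_i^+).
\end{align*}
Adding the mirror image proves \eqref{eq:decouple}.
\end{proof}

\begin{theorem}\label{thm:sampler}
Suppose \(B\ge\OPT\). For every outcome of the calibration,
Algorithm~\ref{alg:sampler} satisfies \eqref{eq:sampler} with its scales
\(\theta_i\) and some biases \(b_i\). Averaged over the calibration,
\[
 \E b_i\le3\delta w_i,\qquad
 \E\theta_i\le\frac{10w_i+B/n}{\sqrt\delta}.
\]
\end{theorem}
\begin{proof}
Fix \(i\), and put
\[
 q_j=\E_{2\rho}\,\psi_{\tau_j}(G_i)+\E_{1-2\rho}\,\psi_{\tau_j}(G_i).
\]
By Lemma~\ref{lem:probe}, a calibration probe at scale \(\tau_j\) makes
\(i\) click with probability \(\kappa q_j\). Now apply
\eqref{eq:decouple} with \(s=2\rho\) and \(v=\psi_{\tau_j}\). For a sign
probe at scale \(\tau_j\) and any \(x\in[3\rho,1-3\rho]^N\), the same
lemma gives
\[
 |\tau_j\,\E W_i-\partial_iF(x)|
 \le\E_x\bigl[|G_i|\,\psi_{\tau_j}(G_i)\bigr]\le w_iq_j .
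\]
Thus \eqref{eq:sampler} holds with \(b_i=w_iq_{J_i}\).

\emph{The first click is not too late.}
Let \(P_j=\Prb[J_i\ge j]\), so that \(P_0=1\) and
\(P_j=(1-\kappa q_j)^mP_{j-1}\). Since
\((1+ma)(1-a)^m\le e^{ma}e^{-ma}=1\) for \(0\le a\le1\), we have
\(m\kappa q_jP_j\le P_{j-1}-P_j\). Also
\(q_0\le2B^2/\tau_0^2=2\delta\). Telescoping gives
\[
 \E q_{J_i}\le q_0+\sum_{j=1}^Lq_jP_j
 \le2\delta+\frac1{m\kappa}\le3\delta .
\]

\emph{The first click is not too early.}
Taking \(s=\rho\) and \(v(g)=g\) in \eqref{eq:decouple} shows that
\(\E_xG_i^2\le w_i^2\) at both calibration points. Hence
\(q_j\le2w_i^2/\tau_j^2\). If \(\theta_i\ge y>\tau_L\), then \(i\)
clicked at the scale \(\theta_i/2\ge y/2\). A union bound and a
geometric sum give
\[
 \Prb[\theta_i\ge y]
 \le\sum_{j:\,\tau_j\ge y/2}m\kappa q_j
 \le\frac{4w_i^2}{\delta}\cdot\frac{16}{3y^2}
 \le\frac{A^2}{y^2},\qquad\text{where }A=\frac{5w_i}{\sqrt\delta}.
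\]
Therefore
\(\E\theta_i\le\tau_L+\int_0^\infty\min\{1,A^2/y^2\}\,dy=\tau_L+2A\).
Since \(\tau_L\le B/(n\sqrt\delta)\), this is the claimed bound.
\end{proof}

\section{The complete unconstrained algorithm}\label{sec:complete}
\subsection{Algorithm description}
Given \(0<\eps<1/2\), set
\[
 \rho=\eps/4,\qquad \delta=\rho/52,\qquad
 T=\lceil\delta^{-3}\rceil,\qquad r=\lceil7\ln(1/\rho)\rceil .
\]

\begin{pseudocode}{Quantum unconstrained maximization}\label{alg:main}
\begin{enumerate}
 \item Query \(f\) on \(r\) independent uniformly random sets. Let \(B\)
       be eight times the largest value seen. If \(B=0\), return
       \(\varnothing\).
 \item Run the calibration of Algorithm~\ref{alg:sampler}.
 \item Run Algorithm~\ref{alg:ascent} for \(T\) steps with the resulting
       sampler, and return its output.
\end{enumerate}
\end{pseudocode}

\subsection{Approximation guarantee and query count}
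\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have \(m=O(\eps^{-2})\), \(T=O(\eps^{-3})\), and
\(L+1=O(\log(2n))\). On every execution path, the number of queries is
at most
\[
 r+2mL+4T(L+1)=O\bigl(\eps^{-3}\log(2n)\bigr).
\]

For the approximation guarantee we may assume \(\OPT>0\). By
Lemma~\ref{lem:noise} with \(s=1/2\), a uniformly random set has mean
value at least \(\OPT/4\). Its value never exceeds \(\OPT\). So the
probability \(a\) that it reaches \(\OPT/8\) satisfies
\(a+(1-a)/8\ge1/4\), that is, \(a\ge1/7\). Consequently
\(\OPT\le B\le8\OPT\), except with probability at most
\((6/7)^r\le\rho\).

Fix such a \(B\). Theorem~\ref{thm:sampler} and Lemma~\ref{lem:size}
bound the total error, averaged over the calibration:
\[
 \E\sum_i\Bigl(b_i+\frac{\theta_i}{\sqrt T}\Bigr)
 \le13\delta\sum_iw_i+\delta B
 \le\frac D4+\frac\rho2\,\OPT .
\]
Apply Lemma~\ref{lem:ascent} to each outcome of the calibration, and
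average. The terms \(D/4\) cancel, leaving
\[
 \E[f(S)\mid B]\ge\Bigl(\frac{(1-3\rho)^2}2-\frac\rho2\Bigr)\OPT
 \ge\Bigl(\frac12-\frac{7\rho}2\Bigr)\OPT .
\]
For all other values of \(B\) we use \(f(S)\ge0\). Hence
\[
 \E f(S)\ge(1-\rho)\Bigl(\frac12-\frac{7\rho}2\Bigr)\OPT
 \ge\Bigl(\frac12-4\rho\Bigr)\OPT
 =\Bigl(\frac12-\eps\Bigr)\OPT .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Boixo et~al.(2009)Boixo, Knill, and Somma]{BKS2009}
S.~Boixo, E.~Knill, and R.~D. Somma.
Eigenpath traversal by phase randomization.
\emph{Quantum Information and Computation}, 9:833--855, 2009.

\bibitem[Buchbinder et~al.(2015)Buchbinder, Feldman, Naor, and Schwartz]{BFNS2015}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
A tight linear time (1/2)-approximation for unconstrained submodular
maximization. \emph{SIAM Journal on Computing}, 44(5):1384--1402, 2015.

\bibitem[Chen et~al.(2019)Chen, Feldman, and Karbasi]{CFK2019}
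L.~Chen, M.~Feldman, and A.~Karbasi.
Unconstrained submodular maximization with constant adaptive complexity.
In \emph{STOC}, 2019. arXiv:1811.06603.

\bibitem[Ene and Nguyen(2027)]{EneNguyen2027}
A.~Ene and H.~L. Nguyen.
Unconstrained submodular maximization in a constant expected number of
query rounds. arXiv:2612.46924, 2027.

\bibitem[Ene et~al.(2018)Ene, Nguyen, and Vladu]{ENV2018}
A.~Ene, H.~L. Nguyen, and A.~Vladu.
A parallel double greedy algorithm for submodular maximization.
arXiv:1812.01591, 2018.

\bibitem[Feige et~al.(2011)Feige, Mirrokni, and Vondr\'ak]{FMV2011}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
Maximizing non-monotone submodular functions.
\emph{SIAM Journal on Computing}, 40(4):1133--1153, 2011.

\bibitem[Feldman and Vondr\'ak(2015)]{FV2015}
V.~Feldman and J.~Vondr\'ak.
Tight bounds on low-degree spectral concentration of submodular and XOS
functions. In \emph{FOCS}, 2015. arXiv:1504.03391.

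\bibitem[Gily\'en et~al.(2019)Gily\'en, Arunachalam, and Wiebe]{GAW2019}
A.~Gily\'en, S.~Arunachalam, and N.~Wiebe.
Optimizing quantum optimization algorithms via faster quantum gradient
computation. In \emph{SODA}, 2019.

\bibitem[Goemans and Vondr\'ak(2006)]{GV2006}
M.~X. Goemans and J.~Vondr\'ak.
Covering minimum spanning trees of random subgraphs.
\emph{Random Structures \& Algorithms}, 29(3):257--276, 2006.

\bibitem[Harvey et~al.(2020)Harvey, Liaw, and Soma]{HLS2020}
N.~J.~A. Harvey, C.~Liaw, and T.~Soma.
Improved algorithms for online submodular maximization via first-order
regret bounds. In \emph{NeurIPS}, 2020.

\bibitem[Jiang et~al.(2026)Jiang, Sun, Yao, Ye, Zhang, and Zhang]{Jiang2026}
Y.~Jiang, X.~Sun, P.~Yao, Z.~Ye, J.~Zhang, and Z.~Zhang.
Quantum submodular maximization. arXiv:2610.04560, 2026.

\bibitem[Jordan(2005)]{Jordan2005}
S.~P. Jordan.
Fast quantum algorithm for numerical gradient estimation.
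\emph{Physical Review Letters}, 95:050501, 2005.

\bibitem[Li et~al.(2022)Li, Feldman, Kazemi, and Karbasi]{LFKK2022}
W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi.
Submodular maximization in clean linear time. In \emph{NeurIPS}, 2022.

\bibitem[Roughgarden and Wang(2018)]{RW2018}
T.~Roughgarden and J.~R. Wang.
An optimal learning algorithm for online unconstrained submodular
maximization. In \emph{COLT}, PMLR 75:1307--1325, 2018.

\bibitem[Vondr\'ak(2010)]{Vondrak2010}
J.~Vondr\'ak.
A note on concentration of submodular functions. arXiv:1005.2791, 2010.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
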